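# Sharp Class-Balance Thresholds for LDA via L1-PCA of Whitened Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—L1-norm principal component analysis (L1-PCA) of whitened data is known to have a local maximum near Fisher's discriminant when two Gaussian classes are far apart. This paper determines when its global maxima are discriminant, for any number of classes with affinely independent means. For well-separated Gaussian classes with arbitrary covariances, every global maximizer is exponentially close to the Fisher direction of a most balanced split of the classes, provided that all priors are below a constant $q_G\approx0.7620$. The constant becomes $q_H\approx0.8014$ under a common covariance. For general unimodal classes, convergence holds if some split is more even than $4:5$. Each threshold is sharp: for every choice of priors beyond it, there are arbitrarily well-separated classes whose maximizers are nearly orthogonal to the Fisher subspace. For two Gaussian classes with a common covariance, the maximizers are determined at all priors and separations.**

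***Index Terms*—Fisher's linear discriminant analysis, L1-norm, mixture models, principal component analysis, unimodality.**

## I. Introduction

Linear discriminant analysis (LDA) uses class labels to find projections that separate populations [1]. L1-PCA uses no labels and looks for the projection of largest mean absolute value [2], [3]. Martín-Clemente and Zarzoso [4] discovered that whitening connects the two techniques, and called the resulting criterion L1-uLDA. For two Gaussian classes, they showed that Fisher's direction is asymptotically a local maximizer as the projected classes separate.

The criterion, however, is defined by its global maximum, and a user without labels has no evident reason to prefer a lower local one. The present work strengthens the result of [4] in four respects:

1. It covers all global maximizers, with error bounds at finite separation.
2. It allows any number of classes and identifies the discriminant that is selected.
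3. It extends to non-Gaussian classes, a question left open in [4].
4. Its conditions on the priors are sharp.

In particular, the prior bound $0.1986$ obtained in [4] for a common covariance does not suffice for unequal covariances, where the correct value is $0.2380$.

Section II fixes the model and reviews earlier work. Section III establishes the main theorem. Section IV treats two homoscedastic classes at arbitrary separation. Section V gives examples, and Section VI concludes. The longer calculations are in the Appendix.

Vectors and matrices are set in boldface. The symbol $Z$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. We put $\operatorname{sign}(0)=1$ and $u_\pm=\max(\pm u,0)$.

## II. Background

### A. Assumptions

An observation $\boldsymbol x\in\mathbb R^n$ has a hidden class $C\in\{1,\dots,c\}$, $c\ge2$. Class $i$ has prior $\pi_i>0$, mean $\boldsymbol\mu_i$ and positive definite covariance $\boldsymbol V_i$. The noise is $\boldsymbol\varepsilon=\boldsymbol x-\boldsymbol\mu_C$.

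*Assumption A1:* $\mathrm E\{\boldsymbol x\}=\boldsymbol 0$.

*Assumption A2:* The class means are affinely independent. For $c=2$, this only says that they differ.

Three models are considered:

- **Model G:** the classes are Gaussian.
- **Model H:** the classes are Gaussian with a common covariance $\boldsymbol V$.
- **Model U:** every one-dimensional projection of every class is unimodal, an atom at the mode being allowed.

Model U includes all log-concave classes, skewed or not, and Student classes of finite variance. We use two classical facts [5]. By Khinchin's theorem, a unimodal law is a mixture of uniform laws on intervals, possibly degenerate, that have the mode as an endpoint. By Ibragimov's theorem, adding an independent Gaussian variable preserves unimodality.

### B. LDA Formulation

Let $\boldsymbol S_W=\sum_i\pi_i\boldsymbol V_i$, $\boldsymbol S_B=\sum_i\pi_i\boldsymbol\mu_i\boldsymbol\mu_i^\intercal$ and $\boldsymbol V_0=\boldsymbol S_W+\boldsymbol S_B$. Fisher's criterion and subspace are

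$$J_{\rm LDA}(\boldsymbol a)=\frac{\boldsymbol a^\intercal\boldsymbol S_B\boldsymbol a}{\boldsymbol a^\intercal\boldsymbol S_W\boldsymbol a},\qquad \mathcal F=\boldsymbol S_W^{-1}\operatorname{span}\{\boldsymbol\mu_i\}=\boldsymbol V_0^{-1}\operatorname{span}\{\boldsymbol\mu_i\}.$$

The *separation* $\Lambda>0$ is the minimum of $J_{\rm LDA}$ on $\mathcal F\setminus\{\boldsymbol 0\}$. For $c=2$, it is $\pi_1\pi_2$ times the squared Mahalanobis distance between the means.

Angles are measured in the inner product defined by $\boldsymbol S_W$. The orthogonal complement of $\mathcal F$ is then the kernel of $\boldsymbol S_B$, so

$$J_{\rm LDA}(\boldsymbol a)\ge\Lambda\cos^2\angle(\boldsymbol a,\mathcal F),\tag{1}$$

with equality if $c=2$.

A *split* is a vector $\boldsymbol s\in\{\pm1\}^c$. Writing $\bar s=\sum_i\pi_is_i$, we define

$$d=\min_{\boldsymbol s}|\bar s|<1,\qquad \eta=\sqrt{1-d^2},\qquad q=\max_i\pi_i,\qquad p=1-q.$$

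A split is *optimal* if $|\bar s|=d$. If $q\ge1/2$, then $d=q-p$. If $q\le2/3$, then $d\le1/3$: adding classes in decreasing order of prior, the first total to reach $1/3$ is at most $2/3$.

Merging the classes according to a nonconstant split gives a two-class problem, whose Fisher direction is

$$\boldsymbol b_{\boldsymbol s}=\boldsymbol V_0^{-1}\mathrm E\{\boldsymbol x\,s_C\}\in\mathcal F.$$

For $c=2$, this vector is proportional to $\boldsymbol S_W^{-1}(\boldsymbol\mu_2-\boldsymbol\mu_1)$.

### C. L1-PCA and Related Criteria

L1-PCA of the whitened vector $\boldsymbol V_0^{-1/2}\boldsymbol x$ amounts to

$$\max_{\boldsymbol a}\ \mathrm E\{|y|\}\quad\text{subject to}\quad \mathrm E\{y^2\}=1,\qquad y=\boldsymbol a^\intercal\boldsymbol x.\tag{2}$$

*1) Results on this criterion:* Besides its local analysis, [4, App. C] compares Fisher's direction with one family of spurious stationary points in model H with $c=2$. The constant $q_H$ below first appears there. The same paper observes experimentally that multiclass projections tend to form just two clusters.

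Davis, Díaz and Wang [6] study a Max-Cut program that is solved by the sample version of (2). For two equiprobable Gaussians with a common covariance and diverging separation, they obtain the optimal error exponent with a nearly linear sample size. For unequal priors or more classes, they turn to a $k$-means criterion. Minimization of the L1-norm has been linked to the Fukunaga–Koontz transform [7].

*2) Other unsupervised criteria:* Kurtosis recovers Fisher's direction for two homoscedastic Gaussians unless $p$ equals $p_K=(1-1/\sqrt3)/2$ [8], [9]. Multiclass results for fourth-moment scatter matrices are given in [10]. Brubaker and Vempala [11] cluster Gaussians with unequal covariances by a reweighted spectral method, under an overlap condition of the same kind as our requirement that $\Lambda$ be large. These results concern other procedures and do not locate the maximizers of (2).

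## III. Global Link Between L1-PCA and LDA

### A. Main Result

Define

$$p_G=\max_{u\ge0}\frac{\phi(u)^2}{1-\Phi(u)^2}\approx0.2380,\qquad q_G=1-p_G,\qquad q_H=\frac{1+\sqrt{1-2/\pi}}2\approx0.8014.$$

The *balance condition* is

$$q<q_G\ \text{ in model G},\qquad q<q_H\ \text{ in model H},\qquad d<1/9\ \text{ in model U}.\tag{3}$$

The noise tails are measured by

$$\tau(r)=\sup_{\boldsymbol a^\intercal\boldsymbol S_W\boldsymbol a=1}\mathrm E\big\{(\boldsymbol a^\intercal\boldsymbol\varepsilon)^2\,\mathbf 1[(\boldsymbol a^\intercal\boldsymbol\varepsilon)^2\ge r]\big\}\le1.$$

For a fixed noise law, $\tau(r)\to0$ as $r\to\infty$, because $(\boldsymbol a^\intercal\boldsymbol\varepsilon)^2$ is dominated by the integrable variable $\boldsymbol\varepsilon^\intercal\boldsymbol S_W^{-1}\boldsymbol\varepsilon$.

***Theorem 1:*** Fix the priors and one of the three models. If (3) holds, there are $\Lambda_0,\gamma,K>0$, depending only on the priors, with the following property. Whenever $\Lambda\ge\Lambda_0$, every global maximizer $\hat{\boldsymbol a}$ of (2) has an optimal split $\boldsymbol s$ for which the bounds below hold, where $P_e=P(\operatorname{sign}(\hat{\boldsymbol a}^\intercal\boldsymbol x)\ne s_C)$.

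a) In models G and H,
$$\sin^2\angle(\hat{\boldsymbol a},\boldsymbol b_{\boldsymbol s})\le e^{-\gamma\Lambda},\qquad P_e\le e^{-\gamma\Lambda}.$$
In model H, moreover, $\hat{\boldsymbol a}\in\mathcal F$ exactly.

b) In model U,
$$\sin^2\angle(\hat{\boldsymbol a},\boldsymbol b_{\boldsymbol s})\le K\tau(\gamma\Lambda),\qquad P_e\le K\tau(\gamma\Lambda)/\Lambda.$$

Conversely, suppose that the inequality in (3) is strictly reversed.

c) The model contains mixtures in $\mathbb R^c$ with the given priors, a fixed noise law and $\Lambda\to\infty$, along which $J_{\rm LDA}(\hat{\boldsymbol a})$ stays bounded and $\angle(\hat{\boldsymbol a},\mathcal F)\to90^\circ$, uniformly over all global maximizers.

### B. Reduction to One Dimension

For a feasible projection $y$, let $m_i$ and $\sigma_i^2$ be the class means and variances, and put $\sigma^2=\sum_i\pi_i\sigma_i^2$. Equip $\mathbb R^c$ with the inner product $\langle\boldsymbol u,\boldsymbol v\rangle=\sum_i\pi_iu_iv_i$, and write $\bar v=\langle\boldsymbol v,\boldsymbol 1\rangle$. Then

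$$\bar m=0,\qquad\|\boldsymbol m\|^2=1-\sigma^2,\qquad J_{\rm LDA}=(1-\sigma^2)/\sigma^2.$$

With $s_i=\operatorname{sign}(m_i)$, the triangle and Cauchy–Schwarz inequalities give

$$\mathrm E\{|y|\}\le\langle\boldsymbol m,\boldsymbol s-\bar s\boldsymbol 1\rangle+\sigma\le\sqrt{1-\bar s^2}+\sigma\le\eta+\sigma.\tag{4}$$

Thus $\eta$ is the best value of a noiseless projection. However far apart the classes are, a small discriminant component can be blended with a nondiscriminant one. The competitors in (2) therefore include heavily overlapping mixtures, which a local analysis does not see. The following inequality controls all of them.

***Proposition 1:*** Under (3), there is $\delta>0$, depending only on the priors, such that every zero-mean, unit-variance univariate mixture in the model satisfies

$$\mathrm E\{|y|\}\le\eta-\delta\sigma^2.\tag{5}$$

Model G is treated next. Models H and U are treated in Appendices B and C.

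### C. Theoretical Analysis in the Gaussian Case

Parametrize $v=2\Phi(u)-1$ and $k=2\phi(u)$. Regard $k$ as an even function of $v\in[-1,1]$, with $k(\pm1)=0$. For $0\le v\le1$,

$$k(v)^2\le\tfrac2\pi(1-v^2),\qquad k(v)^2\le p_G(1-v)(3+v).\tag{6}$$

The first bound is equivalent to $v^2\le1-e^{-u^2}$, which follows by comparing the Gaussian measures of the square $[-u,u]^2$ and its circumscribed disc. The second restates the definition of $p_G$. The first also gives $p_G\le1/\pi$, so $q_G>2/3$.

Let $v_i$ correspond to $u_i=m_i/\sigma_i$. The formula for the mean of a folded normal and $\bar m=0$ yield

$$\mathrm E\{|y|\}=\sum_i\pi_i\big[m_i(v_i-\bar v)+\sigma_ik(v_i)\big].$$

Set $\omega=\min\{\pi/3-1,\ p-p_G\}>0$. Applying Cauchy–Schwarz with weight $1+\omega$ on the terms $k(v_i)^2$, we obtain

$$\mathrm E\{|y|\}^2\le\Big(1-\frac{\omega\sigma^2}{1+\omega}\Big)\big(1-F(\boldsymbol v)\big),\tag{7}$$

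where

$$F(\boldsymbol v)=\bar v^2+\sum_i\pi_iD(v_i),\qquad D(v)=1-v^2-(1+\omega)k(v)^2\ge\frac{1-v^2}3.$$

On the vertices of $[-1,1]^c$, the minimum of $F$ is $d^2$. We claim that $F\ge d^2$ on the whole cube. By (7), this proves (5) with $\delta=\eta\omega/(2+2\omega)$.

*1) The case $q\le2/3$:* We have $F\ge F_0$, where

$$F_0(\boldsymbol v)=\bar v^2+\tfrac13\sum_i\pi_i(1-v_i^2).$$

Consider a minimizer of $F_0$ on the cube. If it is a vertex, its value is at least $d^2$. Otherwise some $|v_j|<1$. The first- and second-order conditions in that coordinate give $\bar v=v_j/3$ and $\pi_j\ge1/3$. Hence

$$F_0\ge\frac{v_j^2}9+\frac{1-v_j^2}9=\frac19\ge d^2.$$

*2) The case $q>2/3$:* Let $\pi_1=q$ and $v=|v_1|$. Since $D\ge0$,

$$F\ge(qv-p)_+^2+qD(v).$$

We use the identity

$$(qv-p)^2+q(1-v^2)=d^2+pq(1-v)(3+v).\tag{8}$$

If $v\ge v_0:=p/q$, then (6), (8) and $(1+\omega)p_G\le p$ give $F\ge d^2$.

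For $v<v_0$, put $D_0(v)=1-v^2-k(v)^2$. As $dk/dv=-u$ and $v=2\int_0^u\phi\ge uk$, we have $D_0'=-2(v-uk)\le0$. Evaluating (6) and (8) at $v_0<1/2$ gives

$$qD_0(v)\ge qD_0(v_0)\ge d^2+q(p-p_G)(1-v_0)(3+v_0)\ge d^2+q\omega.$$

Because $k^2\le1$, it follows that $F\ge qD_0(v)-q\omega\ge d^2$. ∎

### D. Link With LDA

We now deduce parts a) and b) of Theorem 1. Throughout, "large $\Lambda$" refers to a bound that depends only on the priors.

*1) The maximizer has little within-class variance:* The map $\boldsymbol a\mapsto\boldsymbol m$ is injective on $\mathcal F$, which has dimension $c-1$. It therefore maps $\mathcal F$ onto $\{\bar m=0\}$. Choose a feasible $\boldsymbol a\in\mathcal F$ whose $\boldsymbol m$ is a positive multiple of $\boldsymbol s-\bar s\boldsymbol 1$ for an optimal split. Its within-class variance is at most $1/(1+\Lambda)$, so

$$\mathrm E\{|y|\}\ge\mathrm E\{ys_C\}=\eta\|\boldsymbol m\|\ge\eta-1/\Lambda.$$

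From now on, $y$, $\boldsymbol m$ and $\sigma$ refer to $\hat{\boldsymbol a}$, and $J=\mathrm E\{|y|\}$. Optimality and (5) imply

$$J\ge\eta-1/\Lambda,\qquad\sigma^{-2}\ge\delta\Lambda.\tag{9}$$

*2) It selects an optimal split:* Let $s_i=\operatorname{sign}(m_i)$ and $\rho=1/\Lambda+(\delta\Lambda)^{-1/2}$. By (4) and (9),

$$\sqrt{1-\bar s^2}\ge\langle\boldsymbol m,\boldsymbol s-\bar s\boldsymbol 1\rangle\ge\eta-\rho.$$

There are finitely many splits, so $\boldsymbol s$ is optimal for large $\Lambda$. Expanding the square then gives

$$\|\boldsymbol m-(\boldsymbol s-\bar s\boldsymbol 1)/\eta\|^2\le2\rho/\eta.$$

The projected means thus collapse onto two points, which explains the observation made in [4]. In particular, for large $\Lambda$, we have $J\ge\eta/2$ and $|m_i|\ge m_0:=(1-d)/2$ for every $i$.

*3) The error probability controls the angle:* Every feasible $\boldsymbol a$ satisfies

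$$\boldsymbol a^\intercal\mathrm E\{\boldsymbol x\operatorname{sign}(y)\}\le\mathrm E\{|\boldsymbol a^\intercal\boldsymbol x|\}\le J,$$

with equality at $\hat{\boldsymbol a}$. Hence $\hat{\boldsymbol a}$ maximizes this linear form on the constraint ellipsoid, which gives the fixed-point equation of [2]:

$$J\boldsymbol V_0\hat{\boldsymbol a}=\mathrm E\{\boldsymbol x\operatorname{sign}(y)\}.\tag{10}$$

For $\boldsymbol e=J\hat{\boldsymbol a}-\boldsymbol b_{\boldsymbol s}$, we obtain

$$\boldsymbol e^\intercal\boldsymbol V_0\boldsymbol e=\mathrm E\{(\boldsymbol e^\intercal\boldsymbol x)(\operatorname{sign}(y)-s_C)\}\le2\sqrt{P_e\,\boldsymbol e^\intercal\boldsymbol V_0\boldsymbol e}.$$

Since $\boldsymbol S_W\preceq\boldsymbol V_0$,

$$\sin^2\angle(\hat{\boldsymbol a},\boldsymbol b_{\boldsymbol s})\le\frac{\boldsymbol e^\intercal\boldsymbol S_W\boldsymbol e}{J^2\sigma^2}\le\frac{16P_e}{\eta^2\sigma^2}.\tag{11}$$

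*4) Tail bounds:* For Gaussian classes, $\sigma_i^2\le\sigma^2/\pi_{\min}$ gives

$$P_e\le\exp\big(-\pi_{\min}m_0^2/(2\sigma^2)\big).$$

With (9) and (11), this proves the bounds in a) for large $\Lambda$, with $\gamma=\delta\pi_{\min}m_0^2/4$.

In model U, an error requires $|\hat{\boldsymbol a}^\intercal\boldsymbol\varepsilon|\ge m_0$. Markov's inequality gives $P_e\le(\sigma^2/m_0^2)\,\tau(m_0^2/\sigma^2)$. As $\tau$ is nonincreasing, (9) and (11) prove b).

Finally, in model H the right side of (10) equals $\sum_i\pi_i[v_i\boldsymbol\mu_i+2\phi(m_i/\sigma)\boldsymbol V\hat{\boldsymbol a}/\sigma]$. Therefore

$$\Big(J-\frac2\sigma\sum_i\pi_i\phi(m_i/\sigma)\Big)\boldsymbol V\hat{\boldsymbol a}\in\operatorname{span}\{\boldsymbol\mu_i\}.$$

The scalar factor is at least $\eta/2-2\phi(m_0/\sigma)/\sigma$, which is positive for large $\Lambda$. Hence $\hat{\boldsymbol a}\in\mathcal F$. ∎

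### E. Sharpness of the Thresholds

To prove c), we first construct in each model a centered univariate mixture $Y$, with the given priors, such that

$$\mathrm E\{|Y|\}^2>\eta^2\,\mathrm E\{Y^2\}.\tag{12}$$

*1) Model H:* Take $Y=Z$ in every class. The condition $q>q_H$ means that $\eta^2=4pq<2/\pi$, which is (12).

*2) Model G:* Let $\pi_1=q>q_G$. Let $u$ attain the maximum defining $p_G$, with associated values $v$ and $k$. Put $v_1=v$ and $v_i=-1$ for $i>1$, and define

$$Y=v_C-\bar v+kZ\,\mathbf 1[C=1].$$

Let $S=\operatorname{sign}(u+Z)$ in class 1 and $S=-1$ elsewhere. Then

$$\mathrm E\{|Y|\}\ge\mathrm E\{YS\}=\|\boldsymbol v-\bar v\boldsymbol 1\|^2+qk^2=\mathrm E\{Y^2\}.$$

By (8), $\mathrm E\{Y^2\}=\eta^2+q(p_G-p)(1-v)(3+v)>\eta^2$, and (12) follows.

*3) Model U:* Let $\zeta=1-d<8/9$, and take a split with $\bar s=d$. Start from the variable $s_C$. Within one class having $s_j=1$, spread a small total probability $\theta$ uniformly over $[1-3\zeta,1]$. The resulting variable $X$ has unimodal classes, mean $d-3\zeta\theta/2$ and variance $\eta^2-9\zeta^2\theta^2/4$. For $Y=X-\mathrm E\{X\}$,

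$$\mathrm E\{|Y|\}=2\mathrm E\{Y_-\}=\eta^2+\theta\zeta\Big(\frac43-\frac{3\zeta}2\Big)+O(\theta^2).$$

For small $\theta$, this exceeds $\eta^2$, while $\mathrm E\{Y^2\}\le\eta^2$. Thus (12) holds.

*4) Embedding:* Adding a small independent Gaussian variable makes all class variances positive and preserves both (12) and the model. Write the result as $Y=m_C+W$, where $W$ is centered in each class. Choose affinely independent $\boldsymbol\nu_i\in\mathbb R^{c-1}$ with $\sum_i\pi_i\boldsymbol\nu_i=\boldsymbol 0$, and an independent standard normal vector $\boldsymbol g$. Set

$$\boldsymbol x=(R\boldsymbol\nu_C+\boldsymbol g,\ W)\in\mathbb R^c.$$

This mixture belongs to the model, by Ibragimov's theorem in the case of U. Its noise law is fixed, and $\Lambda$ is proportional to $R^2$.

Choose $\boldsymbol f$ with $\boldsymbol f^\intercal\boldsymbol\nu_i=m_i$ for all $i$. The direction $(\boldsymbol f/R,1)$ yields the projection $Y+\boldsymbol f^\intercal\boldsymbol g/R$. By (12), the optimum of (2) is therefore at least $\eta+\rho_0$, for a fixed $\rho_0>0$ and all large $R$. By (4), every maximizer has $\sigma\ge\rho_0$, so $J_{\rm LDA}(\hat{\boldsymbol a})\le\rho_0^{-2}$. Inequality (1) now forces $\angle(\hat{\boldsymbol a},\mathcal F)\to90^\circ$. ∎

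## IV. The Binary Case at Arbitrary Separation

In model H with $c=2$, the assumption of large separation can be removed. Let $h(u)=\mathrm E\{|u+Z|\}=u(2\Phi(u)-1)+2\phi(u)$. A feasible direction with $J_{\rm LDA}=t^2$, $t\ge0$, has objective value

$$J_p(t)=\frac{q\,h(t\sqrt{p/q})+p\,h(t\sqrt{q/p})}{\sqrt{1+t^2}}.\tag{13}$$

Note that $J_p(0)=\sqrt{2/\pi}$ and $J_p(\infty)=2\sqrt{pq}=\eta$. The second value is the larger one exactly when $p>p_H:=1-q_H$. Define

$$\Psi(p,z)=\Phi(pz)+\Phi(qz)-1-z\,[q\phi(pz)+p\phi(qz)],$$

$$p_*=\inf\{p\in(0,1/2]:\Psi(p,z)\ge0\text{ for all }z>0\}.$$

***Lemma 1:*** We have $p_H<p_K<p_*\le1/4$. On $[0,\infty)$, with all monotonicities strict, the function $J_p$

- decreases and then increases if $p\le p_K$;
- increases, decreases and increases again if $p_K<p<p_*$;
- increases if $p\ge p_*$.

If $p>p_H$, then $J_p(t)<\eta$ for every $t$.

The proof is in Appendix A. We say that *L1-uLDA equals LDA* when the only maximizers of (2) are the two normalized Fisher vectors.

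***Theorem 2:*** Consider model H with $c=2$ and $n\ge2$.

i) If $p\ge p_*$, L1-uLDA equals LDA for every $\Lambda>0$.

ii) If $p_H<p<p_*$, there are $0\le\Lambda_1<\Lambda_2<\infty$, depending only on $p$, such that L1-uLDA equals LDA if and only if $\Lambda\notin(\Lambda_1,\Lambda_2]$. For $\Lambda_1<\Lambda<\Lambda_2$, the maximizers are the feasible vectors with $\cos^2\angle(\boldsymbol a,\mathcal F)=\Lambda_1/\Lambda$. Moreover, $\Lambda_1>0$ if and only if $p>p_K$.

iii) If $p\le p_H$, then for every $\Lambda$ the maximizers are the feasible vectors orthogonal to $\mathcal F$.

*Proof:* By equality in (1), $t^2=\Lambda\cos^2\angle(\boldsymbol a,\mathcal F)$ ranges over $[0,\Lambda]$, and only Fisher's direction reaches $\Lambda$. Parts i) and iii) follow from Lemma 1 and the values of $J_p$ at $0$ and $\infty$.

For ii), let $t_1$ be the unique local maximizer of $J_p$ on $[0,\infty)$. It is zero exactly when $p\le p_K$. Since $J_p(t_1)<J_p(\infty)$, there is a unique $t_2>t_1$ with $J_p(t_2)=J_p(t_1)$. Taking $\Lambda_j=t_j^2$ gives the statement. ∎

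## V. Numerical Examples

The thresholds on the smaller of two priors are collected below. The decimals are for orientation, as the proofs use the exact definitions.

| Classes | Guarantee | Threshold on $p$ |
|---|---|---|
| Gaussian, common covariance | exact at large separation | $p_H\approx0.1986$ |
| Gaussian, common covariance | exact at small separation | $p_K\approx0.2113$ |
| Gaussian, common covariance | exact at every separation | $p_*\approx0.2305$ |
| Gaussian, any covariances | exponential convergence | $p_G\approx0.2380$ |
| Unimodal | convergence | $4/9$ |

*1) Unbalanced classes:* The priors $(0.78,0.22)$ satisfy the bound $0.1986$ of [4]. In the planar Gaussian example of Section III-E, the value at Fisher's direction tends to $\eta\approx0.828$, whereas a competing direction reaches at least $0.846$ in the limit. The local maximum found in [4] is then not the global one.

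*2) Equiprobable classes:* Here $q=1/c$, so Theorem 1a) applies to any number of Gaussian classes. Also, $d=0$ for even $c$ and $d=1/c$ for odd $c$. For unimodal classes, convergence is thus guaranteed for even $c$ and for odd $c\ge11$, and it can fail for $c=3,5,7$.

## VI. Conclusion

For well-separated classes, L1-PCA of whitened data performs LDA on a most balanced split of the classes, up to a sharp limit on their imbalance. This limit has been determined for homoscedastic Gaussian, general Gaussian and unimodal classes. The results concern the global optimum of the population criterion for one component. They do not address subsequent components, affinely dependent means, finite samples or the convergence of local algorithms. Theorem 1 also leaves aside the cases of equality in (3).

## Appendix

### A. Proof of Lemma 1

*1) A comparison inequality:* Consider a standardized univariate Gaussian mixture with common variance $\sigma^2=1/(1+t^2)$, whose first component has weight $q=1-p\ge1/2$. We claim that

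$$\mathrm E\{|y|\}\le J_p(t).\tag{14}$$

The function $H(r)=h(\sqrt r)$ is concave, because $h'(u)/u=(2\Phi(u)-1)/u$ decreases for $u>0$. Put

$$r_1=m_1^2/\sigma^2,\qquad r_2=\sum_{i>1}\pi_im_i^2/(p\sigma^2).$$

Then $qr_1+pr_2=t^2$, and Jensen's inequality gives $\mathrm E\{|y|\}/\sigma\le qH(r_1)+pH(r_2)$.

The zero mean and Cauchy–Schwarz imply $q^2r_1\le p^2r_2$, that is, $r_1\le pt^2/q\le t^2$. Along the line $qr_1+pr_2=t^2$, the Jensen bound is concave and is largest at $r_1=t^2$. It is therefore at most its value at $r_1=pt^2/q$, which proves (14).

Dividing the heavier class of a binary mixture into two identical components, we also deduce from (14) that

$$J_p(t)\le J_{p'}(t)\qquad\text{for }p\le p'\le1/2.\tag{15}$$

*2) Sign of the derivative:* Put $z=t/\sqrt{pq}$ and $d=q-p$. Direct differentiation, with $q=1-p$, gives

$$J_p'(t)=2\sqrt{pq}\,(1+t^2)^{-3/2}\,\Psi(p,z),$$

$$\partial_p\Psi=z(2+t^2)\,[\phi(pz)-\phi(qz)]\ge0,\tag{16}$$

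$$\partial_z\Psi=(d+qt^2)\phi(qz)-(d-pt^2)\phi(pz).$$

Also, $\Psi(p,0)=0$ and $\Psi(p,\infty)=1$. For $t>0$ with $t^2\ge d/p$, we have $\partial_z\Psi>0$. This settles $p=1/2$. For $r=t^2<d/p$, the derivative $\partial_z\Psi$ has the sign of

$$\ell(r)=\log\frac{d+qr}{d-pr}-\frac{dr}{2pq}.$$

Here $\ell(0)=0$ and $\ell(r)\to\infty$ as $r\to d/p$. In turn, $\ell'$ has the sign of the convex quadratic

$$Q(r)=pq\,r^2-d^2r+6pq-1,\qquad Q(d/p)=2pq>0.$$

Ignoring isolated zeros, $Q$ has sign pattern $(-,+)$ on $(0,d/p)$ if $pq\le1/6$, that is, if $p\le p_K$. Otherwise its pattern is $(+)$ or $(+,-,+)$.

Suppose a function starts at zero and ends positive. If its derivative has pattern $(-,+)$, so does the function. If its derivative has pattern $(+)$ or $(+,-,+)$, the function has one of these two patterns. Applying this to $\ell$ and then to $\Psi$, we find that $J_p'$ has pattern $(-,+)$ for $p\le p_K$, and $(+)$ or $(+,-,+)$ for $p>p_K$.

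For $p\ge1/4$, the discriminant $d^2-8p^2q^2$ of $Q$ is negative, so the pattern is $(+)$. By (16) and continuity, the set of $p$ with pattern $(+)$ is the closed interval $[p_*,1/2]$. Hence $p_K<p_*\le1/4$. The inequality $p_H<p_K$ follows from $1/(2\pi)<1/6$.

*3) The bound $J_p<\eta$:* Let $p>p_H$, so that $J_p(0)<\eta=J_p(\infty)$. Only the interior local maximum $t_1$, present when $p_K<p<p_*$, needs attention. There $\Psi$ changes from positive to negative, so $t_1^2<d/p<3$. By (15) and the monotonicity of $J_{1/4}$,

$$J_p(t_1)\le J_{1/4}(\sqrt3)=\frac{3h(1)+h(3)}8<0.815<\sqrt{2/3}<\eta.$$

We have used $h(1)=1.1666\ldots<1.17$ and $h(3)=3.0007\ldots<3.01$. ∎

### B. Proof of Proposition 1 in Model H

The case $q\le2/3$ is covered by Section III-C. For $2/3<q<q_H$, inequality (14) gives (5) with

$$\delta=\inf_{t\ge0}\,(1+t^2)\big(\eta-J_p(t)\big).$$

The function under the infimum is continuous, and it is positive by Lemma 1. The numerator of (13) differs from $\eta t$ by an exponentially small term, so this function tends to $\eta/2$ as $t\to\infty$. Hence $\delta>0$. ∎

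### C. Proof of Proposition 1 in Model U

*1) One class:* Every unimodal $Y$ with finite variance satisfies

$$\mathrm E\{|Y|\}\le\tfrac19|\mathrm E\{Y\}|+\tfrac89\sqrt{\mathrm E\{Y^2\}}.\tag{17}$$

This is a dual form of the worst-case expected shortfall bound for unimodal laws [12], [13], and is not claimed as new. We include a direct proof.

By scaling and reflection, assume that $\mathrm E\{Y^2\}=1$ and that the mode is $y_0\ge0$. For $\alpha=r+1/r$ with $r\ge1$, write

$$P_\alpha(y):=y-\frac{\alpha y^2}2+\frac{y^3}3=A(\alpha)+\frac{(y-r)^2}3\Big(y-\frac{3-r^2}{2r}\Big),\tag{18}$$

where $A(\alpha)=r(3-r^2)/6$. As $P_\alpha'(y)=(y-r)(y-1/r)$, we have

$$A(\alpha)=\min_{y\ge1}P_\alpha(y),\qquad\min_{y\ge0}P_\alpha(y)=\min\{0,A(\alpha)\}.$$

Thus $A$ is concave, being a minimum of affine functions. Since $A(2)=1/3$ and $A(5/2)=-1/3$,

$$A(\alpha)+A(9/2-\alpha)\ge0\qquad\text{for }2\le\alpha\le5/2.\tag{19}$$

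Choose $r\in[1,\sqrt3]$ with $(3-r^2)/(2r)=\min\{y_0,1\}$. Then $\alpha$ and $\beta=9/2-\alpha$ lie in $[2,5/2]$. Define

$$g(y)=1+y^2-\alpha y_+-\beta y_-,\qquad\Gamma(y)=\int_0^yg.$$

By (18), $\Gamma(y_0)\ge A(\alpha)\ge0$, and $(y-y_0)(\Gamma(y)-\Gamma(y_0))\ge0$ for $y\ge0$. The latter inequality also holds for $y<0$, because (19) gives

$$\Gamma(y)=-P_\beta(-y)\le\max\{0,-A(\beta)\}\le A(\alpha).$$

So $g$ has a nonnegative average over every interval with endpoint $y_0$, and $g(y_0)\ge0$ by continuity. Khinchin's theorem yields $\mathrm E\{g(Y)\}\ge0$. Since

$$g(y)=1+y^2-\tfrac94|y|+\tfrac{\beta-\alpha}2\,y,\qquad|\beta-\alpha|\le\tfrac12,$$

inequality (17) follows.

*2) The mixture:* Put $r_i=(m_i^2+\sigma_i^2)^{1/2}$, $s_i=\operatorname{sign}(m_i)$, $w_i=s_ir_i$ and $T=\sum_i\pi_i(r_i-|m_i|)$. Then $\|\boldsymbol w\|=1$, and $\bar m=0$ implies $|\bar w|\le T$. Applying (17) to each class gives

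$$\mathrm E\{|y|\}\le\langle\boldsymbol w,\boldsymbol s\rangle-T/9.$$

Separating the components along $\boldsymbol 1$, we have

$$\langle\boldsymbol w,\boldsymbol s\rangle\le|\bar w||\bar s|+\sqrt{(1-\bar w^2)(1-\bar s^2)}=\cos(\arcsin|\bar s|-\arcsin|\bar w|).$$

If $|\bar w|\le d$, the right side is largest over $|\bar s|\ge d$ at $|\bar s|=d$, where it is at most $\eta+dT$. If $|\bar w|>d$, it is at most $1=\eta^2+d^2\le\eta+dT$. In both cases,

$$\mathrm E\{|y|\}\le\eta-(1/9-d)\,T.$$

Finally, $r_i\le\pi_{\min}^{-1/2}$ gives

$$\sigma^2=\sum_i\pi_i(r_i-|m_i|)(r_i+|m_i|)\le2T/\sqrt{\pi_{\min}}.$$

This proves (5) with $\delta=(1/9-d)\sqrt{\pi_{\min}}/2$. ∎
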